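# A Short Proof of Efficient Batched Learning for Contextual Linear Bandits via a Single Swap Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanna, Yang and Fragouli [10] showed that a linear optimization oracle suffices to obtain $\tilde O(d^{3/2}\sqrt T)$ regret with high probability in stochastic contextual linear bandits, using $O(\log\log T)$ batches. For a fixed action set they also obtained $\tilde O(d^3/\Delta_{\min})$ regret with $\log_4T$ batches. We give a short, self-contained proof of these guarantees, with no loss in regret, batches, time or memory. It uses a simpler algorithm, whose exploration step is one loop that swaps oracle answers into a basis. One induction then covers both settings, without a reduction between them and without a subroutine for nonlinear maximization.

## 1 Introduction

A contextual linear bandit offers a random set of vectors in $\mathbb R^d$ in each of $T$ rounds. The learner picks one and earns, up to noise, its inner product with a hidden parameter. Its regret is the total shortfall against the best vectors on offer. When the set never changes, the problem is called a linear bandit.

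**Batched Setting.** A batched learner may revise its decision rule only at a few times fixed in advance. Regret of order $\sqrt T$ requires $\Omega(\log\log T)$ batches, even with finitely many arms [8].

**Large Action Space.** When the sets are too large to list, the learner accesses them through an oracle that maximizes linear functions. Hanna, Yang and Fragouli [10] proved that this access is compatible with $O(\log\log T)$ batches. Their proof has three layers. It first approximately maximizes a gap-weighted ratio. It then uses this maximizer to build a barycentric spanner and solve the linear bandit. Finally, it treats contexts through the reduction of [9], which replaces them by an estimated and discretized set of averaged actions.

**Our Contributions.** We obtain all the guarantees of Theorems 1–3 of [10], for a different algorithm, from three short lemmas. The savings come from three choices.

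- *No ratio is maximized.* We swap an oracle answer into the basis whenever it more than doubles the determinant. When no answer does, one inequality shows that every action is covered.
- *The basis starts at $\mathbf I/T$.* This bounds the number of swaps and handles sets that do not span $\mathbb R^d$. There is no initialization phase, and the action set is never enlarged.
- *Each context is explored directly.* No averaged action set is estimated, so there is no misspecification to control and no past context to store.

**Related Work.** The proof in [10] is the only one we know of for the full statement.

**Batched algorithms.** The algorithms of [9, 12, 15, 16] achieve $\tilde O(d\sqrt T)$ regret with $O(\log\log T)$ updates, but they enumerate the actions or an exponentially large net. Our batch lengths are those of [8], up to constants.

**Efficient algorithms for large action spaces.** Determinant-increasing swaps are due to Awerbuch and Kleinberg [4], and inverse gap weighting comes from [1, 7]. The closest precursor of our exploration step is SpannerIGW, by Zhu, Foster, Langford and Mineiro [17]. We take from it the per-context spanner with square-root weights and the geometric grid of oracle queries. The squared inverse gap probabilities come from [10], whose ball of radius $1/T$ plays the role of our initial basis. Testing a ratio through a difference is a classical device [6].

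**Algorithms based on offline regression.** Our outer loop and gap induction follow FALCON, by Simchi-Levi and Xu [13], which builds on [3]. FALCON was extended to linear action spaces by Xu and Zeevi [14] and to general ones by Qin and Zhang [11]. A similar induction appears in [10]. We do not claim this statistical argument as new. Combining it with [17] is another route to the worst-case rate. That route inherits the two nested subroutines of [17] and its lower bound assumption on a determinant, and it does not give the gap-dependent bound. Lemma 1 replaces both subroutines, needs no such assumption, and serves both regret bounds.

App. A compares our guarantees and proof with those of [10].

## 2 Model and Notation

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathcal B_1$ for the Euclidean unit ball, $e_i$ for the standard basis vectors, and $\|v\|_\Sigma^2=v^\top\Sigma v$. Logarithms without a base are natural. Throughout, $T\ge4$ and $0<\delta<1$.

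**Contextual Linear Bandits.** The model is that of [10]. In round $t$, a nonempty compact set $\mathcal A_t$ is drawn from an unknown distribution $\mathcal D$, independently of the past. The learner picks $a_t\in\mathcal A_t$, possibly at random, and earns $r_t=\langle a_t,\theta_\star\rangle+\eta_t$. The noise $\eta_t$ has mean zero given the past, $\mathcal A_t$ and $a_t$. The regret is

$$R_T=\sum_{t=1}^T\ell_t,\qquad \ell_t=\max_{a\in\mathcal A_t}\langle a-a_t,\theta_\star\rangle .$$

**Assumption 1.** *(Boundedness.)* The parameter $\theta_\star$ and all actions lie in $\mathcal B_1$, and all rewards lie in $[-1,1]$.

**Linear Bandits.** Here $\mathcal A_t=\mathcal A$ in every round. We let $\Delta_{\min}>0$ be a lower bound on the nonzero values of $\max_{b\in\mathcal A}\langle b-a,\theta_\star\rangle$ over $a\in\mathcal A$. The learner does not know it.

**Batched Setting.** A *policy* $\pi$ is a measurable map from an action set to a distribution on that set. Our learner uses one policy throughout each batch. Given lengths $1=T_0\le T_1\le T_2\le\cdots$, let $M$ be the first index with $T_1+\dots+T_M\ge T$. Batch $m$ is a block $H_m$ of $T_m$ consecutive rounds, except that batch $M$ stops at round $T$.

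**Assumption 2.** *(Linear optimization oracle.)* For each action set $\mathcal A$, a measurable oracle returns $\mathcal O(\mathcal A;\theta)\in\arg\max_{a\in\mathcal A}\langle a,\theta\rangle$ in time $\mathcal T_{opt}\ge1$ and space $\mathcal M_{opt}$.

By rescaling, it makes no difference whether $\theta$ is restricted to $\mathcal B_1$. Real arithmetic and random draws have unit cost.

## 3 Efficient Swap Algorithm for Linear Bandits

Algorithm 1 takes an exponent $k\in\{1,2\}$. Linear bandits use $k=2$, and Section 4 uses $k=1$. We state the algorithm and the lemmas for both.

### 3.1 Main Result

Set

$$L=d\log(3T)+\log(2M/\delta),\qquad \gamma=90\,d\sqrt L .$$

**Theorem 1.** *Run Algorithm 1 with $k=2$ on a linear bandit.*

*(a) If $T_m=\lceil 2T^{1-2^{-m}}\rceil$ for $m\ge1$, then $M\le\lceil\log_2\log_2T\rceil$ and, with probability at least $1-\delta$,*

$$R_T\le 25\,\gamma M\sqrt T .$$

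*(b) If $T_m=4^{m+1}$ for $m\ge1$, then $M\le\log_4T$ and, with probability at least $1-\delta$,*

$$R_T\le 257\,\gamma^2M/\Delta_{\min}.$$

**Theorem 2.** *On a linear bandit, Algorithm 1 can be run in time $O(Td^2+Md^2(d+\mathcal T_{opt})\log^2T)$ and space $O(d^2+\mathcal M_{opt})$.*

The proofs are in App. E and F.

### 3.2 SwapBatch (Algorithm 1) Description

---

**Algorithm 1 [SwapBatch]**

1. Set $\theta_1=0$. For $m=1,\dots,M$, perform steps 2 and 3.
2. Set $\epsilon_m=\gamma/\sqrt{T_{m-1}}$. In each round $t\in H_m$, play $a_t=\mathrm{Explore}(\mathcal A_t,\theta_m,\epsilon_m,k)$.
3. If $m<M$, find $\theta_{m+1}\in\mathcal B_1$ that minimizes $F_m(\theta)=\sum_{t\in H_m}(r_t-\langle a_t,\theta\rangle)^2$ over $\mathcal B_1$ up to an additive error of $1$.

---

**Algorithm 2** $\mathrm{Explore}(\mathcal A,\hat\theta,\epsilon,k)$

1. Let $\hat a=\mathcal O(\mathcal A;\hat\theta)$ and $w(a)=1+\langle\hat a-a,\hat\theta\rangle/\epsilon$. Let $S$ be the set of integer powers of two in $[1/2,T]$.
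2. Set $b_i=\hat a$ and $c_i=e_i/T$ for $i\in[d]$. At all times, $u_i^\top$ denotes row $i$ of the inverse of $\mathbf C=[c_1,\dots,c_d]$.
3. **While** some $i\in[d]$, $s\in S$ and choice of sign give an answer
$$b=\mathcal O(\mathcal A;\ \hat\theta/\epsilon\pm su_i)\quad\text{with}\quad|\langle b,u_i\rangle|>2w(b)^{k/2},$$
set $b_i\leftarrow b$ and $c_i\leftarrow b/w(b)^{k/2}$.
4. Draw $i$ uniformly from $[d]$. Return $b_i$ with probability $w(b_i)^{-k}$, and $\hat a$ otherwise.

---

**Intuition.** The weight $w(a)\ge1$ measures the estimated gap of $a$ in units of the current accuracy. Step 4 rarely plays an action of large weight, which keeps the regret small. Step 3 ensures that the resulting data still determine the reward of every action, with an error that grows only with its weight. Such an error is tolerable, because we need each gap only up to a constant factor.

### 3.3 Proof Outline for Theorem 1

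The first lemma, proved in App. B, contains all the geometry.

**Lemma 1.** *Let $\mathcal A\subseteq\mathcal B_1$ be nonempty and compact, $\hat\theta\in\mathcal B_1$, $\epsilon\ge1/T$ and $k\in\{1,2\}$. Algorithm 2 makes at most $d\log_2T$ swaps. Its output distribution $p$ satisfies $\mathbb E_{b\sim p}[w(b)^k]\le2$ and, for all $a\in\mathcal A$ and $v\in\mathbb R^d$,*

$$\langle a,v\rangle^2\le9d^2\,w(a)^k\left(\mathbb E_{b\sim p}\langle b,v\rangle^2+\|v\|_2^2/T^2\right).\tag{1}$$

The lemma applies to every call made by Algorithm 1, since $T_{m-1}\le T$ for $m\le M$.

Write $\mathbb E_\pi$ for expectation over a fresh $\mathcal A\sim\mathcal D$ and $a\sim\pi(\mathcal A)$, with the data held fixed. Let $\pi_m$ be the policy of batch $m$, and let $\Sigma_m=\mathbb E_{\pi_m}[aa^\top]$. The second lemma is a standard type of least squares bound (compare [2]), proved in App. C.

**Lemma 2.** *With probability at least $1-\delta/2$, every $m<M$ satisfies $\|\theta_{m+1}-\theta_\star\|_{\Sigma_m}^2\le24L/T_m$.*

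Let $h(\theta)=\mathbb E_{\mathcal A\sim\mathcal D}\max_{a\in\mathcal A}\langle a,\theta\rangle=\max_\pi\mathbb E_\pi\langle a,\theta\rangle$. The true and estimated gaps of a policy are

$$\Delta(\pi)=h(\theta_\star)-\mathbb E_\pi\langle a,\theta_\star\rangle,\qquad\Delta_m(\pi)=h(\theta_m)-\mathbb E_\pi\langle a,\theta_m\rangle .$$

Let $w_m$ be the weight used in batch $m$, with its dependence on $\mathcal A$ suppressed. By definition,

$$\mathbb E_\pi[w_m]=1+\Delta_m(\pi)/\epsilon_m.\tag{2}$$

The third lemma, proved in App. D, combines the first two.

**Lemma 3.** *Suppose that $k=1$ or that the action set is fixed. On the event of Lemma 2, every $m\in[M]$ and every policy $\pi$ satisfy*

$$|\Delta_m(\pi)-\Delta(\pi)|\le\tfrac12\big(\epsilon_m+\Delta(\pi)\big).\tag{3}$$

Since $\mathbb E_{\pi_m}[w_m^k]\le2$, a round of batch $m$ then costs $O(\epsilon_m)$ in expectation. For a fixed set and $k=2$, it also costs $O(\epsilon_m^2/\Delta_{\min})$. Summing over the batches gives Theorem 1.

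## 4 Algorithm for Contextual Linear Bandits

For random contexts we change only the exponent.

**Theorem 3.** *Run Algorithm 1 with $k=1$ and the batch lengths of Theorem 1(a) on a contextual linear bandit with unknown $\mathcal D$. Then $M\le\lceil\log_2\log_2T\rceil$ and, with probability at least $1-\delta$,*

$$R_T\le25\,\gamma M\sqrt T .$$

*The algorithm can be run in time $O(Td^2(d+\mathcal T_{opt})\log^2T)$ and space $O(d^2+\mathcal M_{opt})$.*

The proof is shared with Theorems 1 and 2 and appears in App. E and F.

**The role of the exponent.** With random contexts, least squares controls the last factor of (1) only on average. After taking square roots and applying Cauchy–Schwarz, we are left with $\mathbb E_\pi[w_m^k]$. For $k=1$, identity (2) expresses this through the estimated gap, which the induction controls. For a fixed set no averaging over contexts is needed, so we can afford the sparser exploration of $k=2$.

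## 5 Conclusion

The guarantees of [10] follow from one swap loop, one least squares bound and one induction. As in [10], the worst-case regret is a factor $\tilde O(\sqrt d)$ above the minimax rate. In our proof this loss enters only through the factor $d^2$ in (1), where an optimal design would give order $d$.

## A Tables: comparison with the original proof

Our bounds have the same form as those of [10]. Since $L\le4d\log(T/\delta)$, our $\gamma$ is smaller than the value $8e^4d^{3/2}\sqrt{\log(T/\delta)}$ in their Theorem 1. It is also smaller than the value $10e^4d\sqrt{\log(16M/\delta)+57d\log^2(6T)}$ in their Theorem 3.

| | [10] | This paper |
|---|---|---|
| Batches, linear, worst case | $\lceil\log_2\log_2T\rceil+1$ | $\lceil\log_2\log_2T\rceil$ |
| Batches, linear, gap-dependent | $\log_4T$ | $\log_4T$ |
| Batches, contextual | $O(\log\log T)$ | $\lceil\log_2\log_2T\rceil$ |
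| Time, linear | $\tilde O(Td^2+M(d^4+d^3\mathcal T_{opt}))$ | $\tilde O(Td^2+M(d^3+d^2\mathcal T_{opt}))$ |
| Time, contextual | $\tilde O(d^4+Td^3\mathcal T_{opt})$ | $\tilde O(T(d^3+d^2\mathcal T_{opt}))$ |
| Space | $\tilde O(d^2+\mathcal M_{opt})$ | $O(d^2+\mathcal M_{opt})$ |

Table 1: Resources. Recall that $\mathcal T_{opt}\ge1$.

| Step in [10] | Counterpart here |
|---|---|
| Approximate ratio maximizer and spanner (their App. B, C) | Lemma 1 |
| Separate linear and contextual analyses (their App. D, H) | Lemmas 2, 3 and App. E |
| Oracle for the discretized averaged set (their App. F) | Not needed |
| Reduction and uniform estimation theorems cited from [9] | Not needed |

Table 2: Structure of the two proofs.

## B Proof of Lemma 1: the swap loop

**Termination.** Note that $1\le w\le1+2T\le T^2$ on $\mathcal A$. By Cramer's rule, replacing column $i$ of $\mathbf C$ by a vector $c$ multiplies the determinant by $\langle c,u_i\rangle$. Each swap therefore more than doubles $|\det\mathbf C|$, and $\mathbf C$ stays invertible. Initially $|\det\mathbf C|=T^{-d}$. All columns have norm at most $1$, so $|\det\mathbf C|\le1$ throughout. Hence there are at most $d\log_2T$ swaps.

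**Cost of exploration.** Given $i$, the expected value of $w^k$ at the output is at most $w(b_i)^{-k}w(b_i)^k+w(\hat a)^k=2$.

**Coverage.** Consider the final basis, and fix $a\in\mathcal A$, $i\in[d]$ and $s\in S$. The answer $b=\mathcal O(\mathcal A;\hat\theta/\epsilon\pm su_i)$ maximizes $\pm s\langle\cdot,u_i\rangle-w(\cdot)$ over $\mathcal A$. Choose the sign to match that of $\langle a,u_i\rangle$. Since $b$ does not trigger a swap,

$$s|\langle a,u_i\rangle|-w(a)\ \le\ s|\langle b,u_i\rangle|-w(b)\ \le\ 2s\,w(b)^{k/2}-w(b).$$

- If $k=2$, take $s=1/2$. The right side is $0$, so $|\langle a,u_i\rangle|\le2w(a)$.
- If $k=1$, the right side is at most $s^2$. Take $s\in S$ with $s\le\sqrt{w(a)}<2s$. Then $|\langle a,u_i\rangle|\le s+w(a)/s\le3\sqrt{w(a)}$.

In both cases $\langle a,u_i\rangle^2\le9w(a)^k$. Since $a=\sum_i\langle a,u_i\rangle c_i$, Cauchy–Schwarz gives

$$\langle a,v\rangle^2\le9d\,w(a)^k\sum_{i=1}^d\langle c_i,v\rangle^2 .$$

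Each $c_i$ equals $b_i/w(b_i)^{k/2}$ or $e_i/T$. By the sampling rule in step 4,

$$\frac1d\sum_{i=1}^d\langle c_i,v\rangle^2\le\frac1d\sum_{i=1}^d\frac{\langle b_i,v\rangle^2}{w(b_i)^k}+\frac{\|v\|_2^2}{T^2}\le\mathbb E_{b\sim p}\langle b,v\rangle^2+\frac{\|v\|_2^2}{T^2}.$$

The last two displays give (1). ∎

## C Proof of Lemma 2: least squares

We use two textbook facts. A mean-zero variable $\eta$ confined to an interval of length $2$ satisfies $\mathbb Ee^{\lambda\eta}\le e^{\lambda^2/2}$ for all real $\lambda$ (Hoeffding's lemma). Also, $\mathcal B_1$ contains a $1/T$-net of at most $(3T)^d$ points.

Fix $m<M$ and condition on the history before batch $m$. Define

$$G(\theta)=T_m\|\theta-\theta_\star\|_{\Sigma_m}^2-4\big(F_m(\theta)-F_m(\theta_\star)\big).$$

For a fixed $\theta\in\mathcal B_1$, put $y_t=\langle a_t,\theta-\theta_\star\rangle\in[-2,2]$. Then $F_m(\theta)-F_m(\theta_\star)=\sum_{t\in H_m}(y_t^2-2y_t\eta_t)$. Since $|r_t|\le1$, Hoeffding's lemma applies to $\eta_t$ conditionally, and

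$$\mathbb E\left[e^{-(y_t^2-2y_t\eta_t)/4}\,\middle|\,\text{past},\mathcal A_t,a_t\right]\le e^{-y_t^2/8}\le1-y_t^2/16 .$$

Averaged over $(\mathcal A_t,a_t)$, the right side is at most $\exp(-\|\theta-\theta_\star\|_{\Sigma_m}^2/16)$. Applying this successively to the rounds of the batch gives $\mathbb Ee^{G(\theta)/16}\le1$.

By Markov's inequality and a union bound, $G\le16L$ on the net, except with probability at most $(3T)^de^{-L}=\delta/(2M)$. Both $T_m\|\cdot-\theta_\star\|_{\Sigma_m}^2$ and $F_m$ are $4T$-Lipschitz on $\mathcal B_1$, so then $G\le16L+20$ on all of $\mathcal B_1$. Since $F_m(\theta_{m+1})\le F_m(\theta_\star)+1$ and $L\ge3$,

$$T_m\|\theta_{m+1}-\theta_\star\|_{\Sigma_m}^2\le16L+24\le24L .$$

A union bound over $m$ finishes the proof. ∎

## D Proof of Lemma 3: gap estimates

We use induction on $m$. For $m=1$, inequality (3) holds because $\Delta_1(\pi)=0$ and $0\le\Delta(\pi)\le2\le\epsilon_1$.

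Assume (3) for some $m<M$. Put $v=\theta_{m+1}-\theta_\star$ and

$$\sigma(\mathcal A)=\left(\mathbb E_{b\sim\pi_m(\mathcal A)}\langle b,v\rangle^2+\|v\|_2^2/T^2\right)^{1/2}.$$

Lemma 2 gives $\mathbb E\sigma^2\le24L/T_m+4/T^2\le25L/T_m$. By the choice of $\gamma$, this means $3d\sqrt{\mathbb E\sigma^2}\le\epsilon_{m+1}/6$. For every policy $\pi$, inequality (1) yields

$$|\mathbb E_\pi\langle a,v\rangle|\le3d\,\mathbb E_\pi\big[w_m^{k/2}\sigma\big]\le3d\,\mathbb E_\pi[w_m]\sqrt{\mathbb E\sigma^2}.$$

For $k=1$, the second step follows from Cauchy–Schwarz and $\mathbb E_\pi[w_m]\ge1$. For a fixed action set, it holds because $\sigma$ is constant and $w_m^{k/2}\le w_m$.

By (2) and the induction hypothesis, $\mathbb E_\pi[w_m]\le\frac32(1+\Delta(\pi)/\epsilon_m)$. Since $\epsilon_{m+1}\le\epsilon_m$, we obtain

$$|\mathbb E_\pi\langle a,v\rangle|\le\tfrac14\big(\epsilon_{m+1}+\Delta(\pi)\big).\tag{4}$$

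Now write $\mathbb E_\pi\langle a,\theta_{m+1}\rangle=h(\theta_\star)-\Delta(\pi)+\mathbb E_\pi\langle a,v\rangle$. By (4), this is at most $h(\theta_\star)+\epsilon_{m+1}/4$ for every $\pi$, and at least $h(\theta_\star)-\epsilon_{m+1}/4$ for a policy with $\Delta(\pi)=0$. Maximizing over $\pi$ gives $|h(\theta_{m+1})-h(\theta_\star)|\le\epsilon_{m+1}/4$. Therefore

$$|\Delta_{m+1}(\pi)-\Delta(\pi)|\le|h(\theta_{m+1})-h(\theta_\star)|+|\mathbb E_\pi\langle a,v\rangle|\le\tfrac12\epsilon_{m+1}+\tfrac14\Delta(\pi),$$

which implies (3) for $m+1$. ∎

## E Proof of Theorems 1 and 3: regret analysis

For $t\in H_m$, the regret $\ell_t\in[0,2]$ has mean $\Delta(\pi_m)$ given the past. Since $e^{\ell/2}\le1+\ell$ on $[0,2]$, we have $\mathbb E[e^{\ell_t/2-\Delta(\pi_m)}\mid\text{past}]\le1$. Multiplying over the rounds and applying Markov's inequality shows that, with probability at least $1-\delta/2$,

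$$R_T\le2\sum_{m=1}^MT_m\Delta(\pi_m)+2L.\tag{5}$$

Assume from now on that (5) and the event of Lemma 2 both hold, which has probability at least $1-\delta$. Rearranging (3) and using (2) gives, for every policy $\pi$,

$$\Delta(\pi)\le\epsilon_m+2\Delta_m(\pi)\le2\epsilon_m\,\mathbb E_\pi[w_m].\tag{6}$$

**Worst-case bound (Theorems 1(a) and 3).** For $m=\lceil\log_2\log_2T\rceil$ we have $T^{2^{-m}}\le2$, so $T_m\ge T$. This bounds $M$. For all $m\ge1$,

$$\frac{T_m}{\sqrt{T_{m-1}}}\le\frac{3T^{1-2^{-m}}}{T^{1/2-2^{-m}}}=3\sqrt T .$$

Lemma 1 gives $\mathbb E_{\pi_m}[w_m]\le\mathbb E_{\pi_m}[w_m^k]\le2$, so $\Delta(\pi_m)\le4\epsilon_m$ by (6). Then (5) gives $R_T\le24\gamma M\sqrt T+2L$. If $L\le T$, the last term is at most $\gamma\sqrt T$. If $L>T$, then $R_T\le2T\le\gamma\sqrt T$ directly.

**Gap-dependent bound (Theorem 1(b)).** Here $T_m>T$ for $m=\lfloor\log_4T\rfloor$, which bounds $M$, and $T_m/T_{m-1}\le16$ for all $m\ge1$. We may assume $\Delta_{\min}\le2$, since otherwise every action is optimal.

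Identify $a\in\mathcal A$ with the policy that always plays it. Then (6) reads $\Delta(a)\le2\epsilon_mw_m(a)$. Every nonzero gap is at least $\Delta_{\min}$, so Lemma 1 with $k=2$ gives

$$\Delta(\pi_m)=\mathbb E_{\pi_m}[\Delta(a)]\le\frac{\mathbb E_{\pi_m}[\Delta(a)^2]}{\Delta_{\min}}\le\frac{4\epsilon_m^2\,\mathbb E_{\pi_m}[w_m^2]}{\Delta_{\min}}\le\frac{8\gamma^2}{T_{m-1}\Delta_{\min}} .$$

By (5), $R_T\le256\gamma^2M/\Delta_{\min}+2L\le257\gamma^2M/\Delta_{\min}$. ∎

## F Proof of Theorems 2 and 3: complexity

**Exploration.** One test of the loop condition in Algorithm 2 makes at most $2d|S|=O(d\log T)$ oracle calls, in a fixed order, each with $O(d)$ further arithmetic. A swap changes one column of $\mathbf C$, so a rank-one update gives the new inverse in time $O(d^2)$. By Lemma 1, Algorithm 2 takes time $O(d^2(d+\mathcal T_{opt})\log^2T)$ and space $O(d^2+\mathcal M_{opt})$.

With random contexts it runs once per round. With a fixed action set, steps 1–3 run once per batch and only step 4 is repeated.

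**Least squares.** Up to an additive constant, $F_m$ is determined by $\sum_{t\in H_m}a_ta_t^\top$ and $\sum_{t\in H_m}r_ta_t$. These take time $O(T_md^2)$ to accumulate and space $O(d^2)$ to store.

We use the standard rate for projected gradient descent [5, Theorem 3.1]. For a convex function with $\beta$-Lipschitz gradient and a closed convex feasible set, $j$ steps of size $1/\beta$ leave an error of at most $\beta D^2/(2j)$, where $D$ is the initial distance to a minimizer. For $F_m$ on $\mathcal B_1$, starting at $0$, we have $\beta=2T_m$ and $D\le1$. Thus $T_m$ steps, each of cost $O(d^2)$, reach error at most $1$.

All the regressions together take time $O(Td^2)$. Adding the cost of exploration gives the stated bounds. ∎
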